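\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}[1]{\mathbf{#1}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Quasi-Group Rate Region for the Multiple-Access Channel with States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user discrete memoryless multiple-access channel (MAC) in which each transmitter knows its own state non-causally. Heidari, Shirani and Pradhan obtained an achievable rate region for this channel using quasi-group codes (QGC) over $\ZZ_{p^r}$. We give a short, self-contained proof of the whole region, including the statement that its purely structured part is achieved by nested QGCs. The translation of each code is viewed as a hash of i.i.d.\ sequences. Jensen's inequality shows that this hash is almost uniform, and one union bound then gives all three rate constraints. As a separate matter, we correct their modulo-$4$ example: its sum capacity lies between $1/2$ and $4/5$, so the reported sum-rate $1$ is not achievable.
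\end{abstract}

\section{Introduction}
Suppose that a transmitter learns the state sequence of a memoryless channel before it starts to send. Gel'fand and Pinsker \cite{GP} proved that the capacity is then
\[
\max_{P(u,x|s)} I(U;Y)-I(U;S).
\]
Jafar \cite{Jafar} carried their random binning scheme over to the MAC with one state at each transmitter. Philosof and Zamir \cite{PZ} showed that linear codes do strictly better on the binary doubly dirty MAC. Padakandla and Pradhan \cite{PP} treated general channels using coset codes and group codes. Heidari, Shirani and Pradhan \cite{HSP} replaced these by quasi-group codes, which are subsets of group codes. In their region, a single term $\Gamma$ is added to each of the three bounds of \cite{Jafar}.

The proof in \cite{HSP} rests on a covering bound and a packing bound for QGCs, taken from \cite{HP}, and on a count of the words in the sum of two QGCs. These tools are developed at greater length in \cite{HSP2}. For the full region, the proof also splits each message, decodes in two stages, and applies Fourier--Motzkin elimination. In an argument of this type, the words selected by the encoders depend on a common random matrix. One must therefore check that the two selections are jointly typical, and that the competing codewords are still random enough. We know of no earlier proof of this region along other lines.

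In this paper, we reverse the order in which the random objects are drawn. The transmitted sequences are drawn first, i.i.d.\ and independently of the matrices. The translation of each code is then \emph{defined} so that the sequence drawn is a codeword. In this experiment, joint typicality is the law of large numbers, and a wrong message pair satisfies the linear check of the decoder with probability exactly $p^{-rn}$. This check multiplies each of the three Gel'fand--Pinsker error terms by about $2^{-n\Gamma}$, so the region appears directly, with no rate splitting and no elimination. It remains to show that the translations are almost uniform and almost independent of the messages and states, so that they can be fixed in advance. This follows from one hashing inequality, which also handles the unstructured part of the code. No coding theorem is quoted.

The reversal is the method of output statistics of random binning, due to Yassaee, Aref and Gohari \cite{YAG}; see also Muramatsu \cite{Mur}. The hashing inequality is a variant of the leftover hash lemma \cite{ILL}, proved by the fidelity argument of Yassaee \cite{Yas}. The nested QGCs and their binary message indices come from \cite{HSP}. Our contribution is to apply the method to the hash $(\bv v,\bv w)\mapsto \bv v-\bv w\bv G$, whose $r$ types of collision give exactly the $r$ constraints for each user in $\Gamma$, and to let both parts of the code check the same message.

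Section II sets up the problem. Section III recalls QGCs and proves two lemmas. Section IV states and proves the main results. Section V revisits the example of \cite{HSP}, and Section VI concludes.

\section{Preliminaries and Problem Formulation}
\subsection{Notations}
All alphabets are finite and logarithms are to base $2$. Sequences and matrices are written in bold, and $[1:m]=\{1,\dots,m\}$. We fix a prime power $p^r$ and write $+$ for addition in $\ZZ_{p^r}$. For $0\le t\le r$, the residue of $a\in\ZZ_{p^r}$ modulo $p^t$ is $[a]_t$. For vectors it is taken entrywise.

A tuple of sequences is \emph{$\delta$-typical} for a PMF $P$ if its empirical distribution lies between $(1-\delta)P$ and $(1+\delta)P$. An i.i.d.\ tuple is $\delta$-typical with probability tending to one. Given $\bv b$ of length $n$, at most $2^{n(1+\delta)H(A|B)}$ sequences $\bv a$ make $(\bv a,\bv b)$ $\delta$-typical for $P_{AB}$, because each of them has $P(\bv a|\bv b)\ge 2^{-n(1+\delta)H(A|B)}$.

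For a random variable $A$ with alphabet $\mathcal A$, let
\[
\Delta(A|T)\triangleq\frac12\sum_{a,t}\Big|P(a,t)-\frac{P(t)}{|\mathcal A|}\Big| .
\]
This is the total variation distance from $A$ being uniform and independent of $T$. If $B$ is a function of $(T,U)$, the triangle inequality gives
\begin{equation}\label{eq:chain}
\Delta(B,D|T)\le \Delta(B|T)+\Delta(D|T,U).
\end{equation}

\subsection{Model}
The channel is memoryless with law $P(y|x_1,x_2,s_1,s_2)$. The state pairs are i.i.d.\ with law $P(s_1,s_2)$, and transmitter $i$ knows the whole sequence $\bv S_i$ in advance. The two states are independent in \cite{HSP}, but we do not need this. Transmitter $i$ has a cost function $c_i:\mathcal X_i\times\mathcal S_i\to[0,\infty)$, whose average over a block is denoted by $\bar c_i$.

\begin{definition}\label{def:ach}
An $(n,\Theta_1,\Theta_2)$-code consists of encoders $f_i:[1:\Theta_i]\times\mathcal S_i^n\to\mathcal X_i^n$ and a decoder $g:\mathcal Y^n\to[1:\Theta_1]\times[1:\Theta_2]$. The messages $M_1,M_2$ are uniform, and independent of each other and of the states. Rates $R_1,R_2\ge0$ are achievable at costs $(\tau_1,\tau_2)$ if, for every $\epsilon>0$, some code satisfies
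\[
\Pr\{g(\bv Y)\ne(M_1,M_2)\}\le\epsilon,\qquad \tfrac1n\log\Theta_i\ge R_i-\epsilon,\qquad \EE\,\bar c_i(\bv X_i,\bv S_i)\le\tau_i+\epsilon,\qquad i=1,2.
\]
\end{definition}

\subsection{The Gel'fand--Pinsker Terms}
We call a joint PMF \emph{admissible} if it factors as
\begin{equation}\label{eq:pmf}
P(q)P(s_1,s_2)\Big[\prod_{i=1,2}P(w_i|q)P(u_i,v_i,x_i|s_i,q)\Big]P(y|x_1,x_2,s_1,s_2),
\end{equation}
where $V_i,W_i$ take values in $\ZZ_{p^r}$, $\EE\,c_i(X_i,S_i)\le\tau_i$, and $H([W_i]_1|Q)>0$. The last condition says only that the denominators in the rate bounds are nonzero; see Remark \ref{rem:zero}. Put
\begin{align*}
I_{\{1\}}&\triangleq I(U_1;Y|U_2Q)-I(U_1;S_1|Q),\\
I_{\{2\}}&\triangleq I(U_2;Y|U_1Q)-I(U_2;S_2|Q),\\
I_{\{1,2\}}&\triangleq I(U_1U_2;Y|Q)-I(U_1U_2;S_1S_2|Q).
\end{align*}
For independent states, these are the bounds of \cite{Jafar} on $R_1$, $R_2$ and $R_1+R_2$. For nonempty $J\subseteq\{1,2\}$, write $U_J=(U_i)_{i\in J}$. Expanding the mutual informations and using \eqref{eq:pmf}, we get
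\begin{equation}\label{eq:IJ}
I_J\le\sum_{i\in J}H(U_i|S_iQ)-H(U_J|U_{J^c}YQ).
\end{equation}
Indeed, the gap is $I(U_1;U_2|Q)$ when $|J|=1$, and zero when $|J|=2$.

\section{Quasi Group Codes and Hashing}
We recall the nested QGCs used in \cite{HSP}. Fix a conditional PMF $P(w|q)$ on $\ZZ_{p^r}$ and a sequence $\bar{\bv q}$ of length $l$. Let $\mathcal W$ be the set of $\bv w\in\ZZ_{p^r}^l$ such that, for each $q$ occurring in $\bar{\bv q}$, the subsequence $(w_j:\bar q_j=q)$ is $\delta$-typical for $P(\cdot|q)$. Thus $\mathcal W$ is a Cartesian product of typical sets.

\begin{definition}
The nested QGC with index set $\mathcal W$, matrices $\bv G'\in\ZZ_{p^r}^{k\times n}$ and $\bv G\in\ZZ_{p^r}^{l\times n}$, and translation $\bv d\in\ZZ_{p^r}^n$ assigns to each message $\bv m\in\{0,1\}^k$ the bin
\[
\mathcal B(\bv m)=\{\bv m\bv G'+\bv w\bv G+\bv d:\ \bv w\in\mathcal W\}.
\]
\end{definition}

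Solving for the translation leads to the map $(\bv v,\bv w)\mapsto\bv v-\bv w\bv G$. Its collision probability comes from the usual calculation for random group codes (see, e.g., \cite{SP}).

\begin{lem}[Collisions]\label{lem:coll}
Let $\bv G$ be uniform on $\ZZ_{p^r}^{l\times n}$. For all $\bv v,\bv v'\in\ZZ_{p^r}^n$ and $\bv w,\bv w'\in\ZZ_{p^r}^l$,
\[
p^{rn}\Pr\{\bv v-\bv w\bv G=\bv v'-\bv w'\bv G\}\le 1+\sum_{t=1}^r p^{tn}\,\one\big\{[\bv v]_t=[\bv v']_t,\ [\bv w]_t=[\bv w']_t\big\}.
\]
\end{lem}
\begin{proof}
Let $t\in\{0,\dots,r\}$ be the largest integer with $[\bv w]_t=[\bv w']_t$. The entries of $\bv w-\bv w'$ generate the subgroup $p^t\ZZ_{p^r}$. Hence $(\bv w-\bv w')\bv G$ is uniform on $(p^t\ZZ_{p^r})^n$, which has $p^{(r-t)n}$ elements. The left side therefore equals $p^{tn}\one\{[\bv v]_t=[\bv v']_t\}$, and this is one of the terms on the right.
\end{proof}

The next lemma turns any bound of this shape into near uniformity.

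\begin{lem}[Hashing]\label{lem:hash}
Let $h:\mathcal Z\to\mathcal A$ be a random function, independent of the pair $(Z,T)$. Suppose that there are finitely many functions $\pi_j$ on $\mathcal Z$ and numbers $\alpha_j\ge0$ such that
\[
|\mathcal A|\Pr\{h(z)=h(z')\}\le1+\sum_j\alpha_j\one\{\pi_j(z)=\pi_j(z')\}\qquad\text{for all }z,z'.
\]
Define the random variable $\xi\triangleq\sum_j\alpha_jP_{\pi_j(Z)|T}(\pi_j(Z)|T)$. Then
\[
\Delta(h(Z)|T,h)^2\le\EE\min\{\xi,2\}.
\]
In particular, $\Delta(h(Z)|T,h)\to0$ along any sequence of instances in which $\xi\to0$ in probability.
\end{lem}
\begin{proof}
Let $\mu$ be the law of $(h(Z),T,h)$, and let $\nu$ be the product of the uniform law on $\mathcal A$ and the law of $(T,h)$. At the observed point, the ratio $\mu/\nu$ equals
\[
L=|\mathcal A|\sum_{z'}P(z'|T)\one\{h(z')=h(Z)\}.
\]
By hypothesis, $\EE[L|Z,T]\le1+\xi$. The function $x^{-1/2}$ is convex and decreasing, so Jensen's inequality gives
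\[
F\triangleq\sum\sqrt{\mu\nu}=\EE\,L^{-1/2}\ge\EE(1+\xi)^{-1/2}\ge1-\tfrac12\EE\min\{\xi,2\}.
\]
Finally, $|\mu-\nu|=|\sqrt\mu-\sqrt\nu|(\sqrt\mu+\sqrt\nu)$, so Cauchy--Schwarz gives $\big(\frac12\sum|\mu-\nu|\big)^2\le1-F^2\le2(1-F)$.
\end{proof}

\section{Main Results}
For an admissible PMF, put $V=V_1+V_2$ and $W=W_1+W_2$, and define
\begin{align}
\lambda&\triangleq\max_{\substack{i=1,2\\1\le t\le r}}\frac{t\log p-H([V_i]_t|U_iS_iQ)}{H([W_i]_t|Q)}\ \ge0,\label{eq:lambda}\\
\Gamma&\triangleq r\log p-H(V|U_1U_2YQ)-\lambda H(W|Q).\label{eq:Gamma}
\end{align}
Thus $\Gamma$ is the quantity $\Gamma_{QGC}$ of \cite{HSP}. The following are Theorems 1 and 2 of that paper.\footnote{We read $R_2$ for the misprinted $R_1$ in the second bound of \cite[Theorem 2]{HSP}, and we allow the channel law to depend on the states, as the model there does. The time-sharing variable $Q$ is independent of the states, as is explicit in \cite[Theorem 1]{HSP}.}

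\begin{theorem}\label{thm:one}
For every admissible PMF with constant $U_1,U_2$, all rates $R_1,R_2\ge0$ with $R_1+R_2\le\Gamma$ are achievable at costs $(\tau_1,\tau_2)$ using nested QGCs.
\end{theorem}

\begin{theorem}\label{thm:two}
For every admissible PMF, all rates $R_1,R_2\ge0$ with
\[
R_1\le I_{\{1\}}+\Gamma,\qquad R_2\le I_{\{2\}}+\Gamma,\qquad R_1+R_2\le I_{\{1,2\}}+\Gamma
\]
are achievable at costs $(\tau_1,\tau_2)$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:one} and \ref{thm:two}]
Fix $\epsilon\in(0,1)$ and a small $\delta\in(0,\epsilon)$, to be chosen below. All limits are as $n\to\infty$. Set
\[
k_i=\max\{0,\lceil n(R_i-\epsilon)\rceil\},\qquad l=\lceil n(\lambda+\delta)\rceil,\qquad N_i=\big\lceil2^{n(H(U_i|S_iQ)-\delta)}\big\rceil .
\]
The message $\bv M_i$ is uniform on $\{0,1\}^{k_i}$.

\textbf{Codebook Construction:}
Let $\Omega$ consist of the following independent objects:
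\begin{itemize}
\item sequences $\bv Q$ and $\bar{\bv Q}$ of lengths $n$ and $l$, i.i.d.\ with law $P(q)$;
\item uniform matrices $\bv G\in\ZZ_{p^r}^{l\times n}$ and $\bv G_i\in\ZZ_{p^r}^{k_i\times n}$, $i=1,2$;
\item uniformly random functions $\phi_i:\{0,1\}^{k_i}\times\mathcal U_i^n\to[1:N_i]$, $i=1,2$.
\end{itemize}
Also draw $B_i\in[1:N_i]$ and $\bv D_i\in\ZZ_{p^r}^n$ uniformly and independently. All of these are known to every terminal. Encoder $i$ has the nested QGC with matrices $\bv G_i,\bv G$, translation $\bv D_i$, and the index set $\mathcal W_i$ given by $P(w_i|q)$ and $\bar{\bv Q}$. Its bins are denoted by $\mathcal B_i(\cdot)$.

We compare the code with a \emph{reference experiment}. There $\Omega$ and the messages are drawn as above, but $B_i$ and $\bv D_i$ are not. Instead, $(\bv S_i,\bv U_i,\bv V_i,\bv X_i)_{i=1,2}$ and $\bv Y$ are generated letter by letter from $\bv Q$, and $(\bv W_1,\bv W_2)$ is generated letter by letter from $\bar{\bv Q}$, according to \eqref{eq:pmf}. We then define
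\begin{equation}\label{eq:syn}
B_i=\phi_i(\bv M_i,\bv U_i),\qquad \bv D_i=\bv V_i-\bv M_i\bv G_i-\bv W_i\bv G .
\end{equation}

\textbf{Encoding:}
Encoder $i$ knows $K_i\triangleq(\Omega,\bv M_i,\bv S_i)$ and $(B_i,\bv D_i)$. It draws $(\bv U_i,\bv V_i,\bv W_i,\bv X_i)$ from the conditional law that this tuple has, given $(K_i,B_i,\bv D_i)$, in the reference experiment. Where this law is undefined, it uses an arbitrary fixed tuple. It sends $\bv X_i$. We count an encoding error if $\bv V_i\notin\mathcal B_i(\bv M_i)$.

\textbf{Decoding:}
A tuple $(\bv m_1,\bv m_2,\bv u_1,\bv u_2,\bv v,\bv w)$ is a \emph{candidate} if $(\bv u_1,\bv u_2,\bv v,\bv Y,\bv Q)$ is $\delta$-typical for $P_{U_1U_2VYQ}$ and $(\bv w,\bar{\bv Q})$ is $\delta$-typical for $P_{WQ}$. It \emph{passes} if
\begin{equation}\label{eq:check}
\phi_1(\bv m_1,\bv u_1)=B_1,\qquad\phi_2(\bv m_2,\bv u_2)=B_2,\qquad
\bv v=\bv m_1\bv G_1+\bv m_2\bv G_2+\bv w\bv G+\bv D_1+\bv D_2 .
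\end{equation}
The decoder outputs the message pair of the first candidate that passes, or a fixed pair if none does.

\textbf{Error Analysis:}
A \emph{failure} is an encoding error, a wrong decision, or the event that $\bar c_i>\tau_i+\delta$ for some $i$.

\emph{Step 1: Failure is unlikely in the reference experiment.}
By the law of large numbers, with probability tending to one we have $\bar c_i\le\tau_i+\delta$ and $\bv W_i\in\mathcal W_i$ for both $i$, and the true tuple
\[
(\bv M_1,\bv M_2,\bv U_1,\bv U_2,\bv V_1+\bv V_2,\bv W_1+\bv W_2)
\]
is a candidate. By \eqref{eq:syn}, there is then no encoding error, and the true tuple passes.

Now condition on the messages and on all the i.i.d.\ sequences. This fixes the set of candidates, while $\bv G,\bv G_1,\bv G_2,\phi_1,\phi_2$ remain uniform and independent. Take a candidate with $(\bv m_1,\bv m_2)\ne(\bv M_1,\bv M_2)$, and let
\[
J=\{i:(\bv m_i,\bv u_i)\ne(\bv M_i,\bv U_i)\}.
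\]
By \eqref{eq:syn}, the last check in \eqref{eq:check} reads
\[
(\bv m_1-\bv M_1)\bv G_1+(\bv m_2-\bv M_2)\bv G_2=(\bv v-\bv V_1-\bv V_2)-(\bv w-\bv W_1-\bv W_2)\bv G .
\]
Some $\bv m_i-\bv M_i$ has an entry $\pm1$, so the left side is uniform on $\ZZ_{p^r}^n$ and independent of $\bv G$. Hence the candidate passes with probability exactly
\begin{equation}\label{eq:prob}
p^{-rn}\prod_{i\in J}N_i^{-1}.
\end{equation}
Write $k_J=\sum_{i\in J}k_i$ and $R_J=\sum_{i\in J}R_i$. Such a candidate exists only if $k_J>0$, and in that case $k_J\le n(R_J-\epsilon)+2$. For a given $J$, the number of such candidates is at most
\begin{equation}\label{eq:count}
2^{k_J}\cdot2^{n(1+\delta)[H(U_J|U_{J^c}YQ)+H(V|U_1U_2YQ)]}\cdot2^{l(1+\delta)H(W|Q)} .
\end{equation}
By \eqref{eq:IJ} and \eqref{eq:Gamma}, for large $n$ the product of \eqref{eq:prob} and \eqref{eq:count} is at most
\[
4\cdot2^{n(R_J-I_J-\Gamma-\epsilon+\kappa\delta)}\le4\cdot2^{-n(\epsilon-\kappa\delta)},
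\]
where $\kappa$ depends only on the PMF. Choose $\delta$ with $\kappa\delta<\epsilon$. Summing over the three sets $J$ shows that the probability of failure tends to zero.

\emph{Step 2: The code is close to the reference experiment.}
We apply Lemma \ref{lem:hash} twice in the reference experiment.

First take $Z=(\bv M_i,\bv U_i)$ and $h=\phi_i$, and let $T$ be $K_i$ with $\phi_i$ removed. Here $N_i\Pr\{h(z)=h(z')\}=1+(N_i-1)\one\{z=z'\}$, so
\[
\xi=(N_i-1)P(\bv U_i|\bv S_i,\bv Q)\le 2^{n(H(U_i|S_iQ)-\delta)}P(\bv U_i|\bv S_i,\bv Q).
\]
This tends to zero in probability by the law of large numbers. Thus $\Delta(B_i|K_i)\to0$.

Next take $Z=(\bv V_i,\bv W_i)$ and $h(\bv v,\bv w)=\bv v-\bv w\bv G$, and let $T$ be $(K_i,\bv U_i)$ with $\bv G$ removed. By Lemma \ref{lem:coll}, we may take
\[
\xi=\sum_{t=1}^rp^{tn}\,P([\bv V_i]_t|\bv U_i,\bv S_i,\bv Q)\,P([\bv W_i]_t|\bar{\bv Q}).
\]
The logarithm of the $t$th term, divided by $n$, converges in probability to
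\[
t\log p-H([V_i]_t|U_iS_iQ)-(\lambda+\delta)H([W_i]_t|Q),
\]
which is negative by \eqref{eq:lambda}. So $\xi\to0$ in probability. Since $\bv D_i=h(Z)-\bv M_i\bv G_i$ and $\bv M_i\bv G_i$ is a function of $T$, we get $\Delta(\bv D_i|K_i,\bv U_i)\to0$. By \eqref{eq:chain},
\[
\eta_i\triangleq\Delta(B_i,\bv D_i|K_i)\to0,\qquad i=1,2.
\]

The law of the reference experiment factors as
\[
P(\omega,\bv m_1,\bv m_2,\bv s_1,\bv s_2)\Big[\prod_{i=1,2}P(b_i,\bv d_i|\omega,\bv m_i,\bv s_i)\,P(\bv u_i,\bv v_i,\bv w_i,\bv x_i|\omega,\bv m_i,\bv s_i,b_i,\bv d_i)\Big]P(\bv y|\bv x_1,\bv x_2,\bv s_1,\bv s_2).
\]
The law induced by the code is obtained by replacing the two factors $P(b_i,\bv d_i|\omega,\bv m_i,\bv s_i)$ with uniform ones. The two laws are therefore within $\eta_1+\eta_2$ in total variation. By Step 1, the failure probability of the code tends to zero.

\emph{Step 3: Fixing the randomness.}
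The codebook and the private randomness of the encoders are independent of the messages, the states and the channel noise. Fix values of them for which the failure probability is at most its average. This gives a deterministic code with rates $k_i/n\ge R_i-\epsilon$ and error probability $o(1)$. As $c_i$ is bounded, the expected costs are at most $\tau_i+\delta+o(1)$. This proves Theorem \ref{thm:two}.

If $U_1,U_2$ are constant, then $I_J=0$ and $N_i=1$, so the functions $\phi_i$ play no role. Barring an encoding error, each encoder selects a word from the bin of its message in a nested QGC. The decoder looks for a word of the sum code in \eqref{eq:check} that is jointly typical with the output. This proves Theorem \ref{thm:one}.
\end{proof}

\begin{remark}\label{rem:zero}
The formula in \cite{HSP} is undefined if some $H([W_i]_t|Q)$ vanishes. The theorems remain true if, in \eqref{eq:lambda}, we read $0/0$ as $0$, and regard the region as empty when a positive number is divided by $0$. To see this, mix each $P(w_i|q)$ with the uniform law, and let the weight of the latter tend to zero. The mixed PMFs are admissible, their values of $\Gamma$ converge to the given one, and the set of achievable rates is closed. At an endpoint, one approaches $R_i$ through the rates $\max\{0,R_i-\gamma\}$ with $\gamma\downarrow0$; Step 1 uses the constraint for $J$ only when $R_J>0$.
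\end{remark}

\begin{remark}
Constant $V_i$ and uniform $W_i$ give $\Gamma=0$. So the proof also yields the region of \cite{Jafar}.
\end{remark}

\section{An Example}
We now apply Theorem \ref{thm:one} to the example of \cite{HSP}. The proof above does not depend on this section.

\begin{example}\label{ex:four}
Let $Y=X_1+S_1+X_2+S_2$ over $\ZZ_4$, with independent uniform states. The costs are $c_1(x)=\one\{x\notin\{0,2\}\}$ and $c_2(x)=\one\{x\notin\{0,1\}\}$, and $\tau_1=\tau_2=0$.
\end{example}

\begin{proposition}\label{prop:ex}
The sum capacity in Example \ref{ex:four} is at least $1/2$ and at most $4/5$.
\end{proposition}
\begin{proof}
Following \cite{HSP}, let $Q,U_1,U_2$ be constant and let $W_i$ be uniform on $\{0,1\}$. Let $X_i$ be uniform on its two cost-free symbols and independent of $S_i$, and put $V_i=X_i+S_i$. All denominators in \eqref{eq:lambda} equal $1$. The numerators equal $1$, except that the one with $(i,t)=(2,1)$ is $0$. Hence $\lambda=1$. Since $V=Y$ and $H(W)=3/2$, we obtain $\Gamma=2-0-3/2=1/2$. The upper bound is proved in the Appendix.
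\end{proof}

In \cite[Lemma 4]{HSP}, the bound of Theorem \ref{thm:one} for this example is evaluated as $1$. Proposition \ref{prop:ex} shows that no code attains that value. The corrected value $1/2$ still exceeds the upper bound $0.32$ reported there for the Gel'fand--Pinsker scheme, which we do not reprove.

\section{Conclusion}
The quasi-group rate region for the two-user discrete memoryless MAC with states was derived from a collision count, a hashing inequality and a union bound. The simplification comes from analyzing an experiment in which the transmitted sequences are independent of the generator matrices. The sum capacity of Example \ref{ex:four} was located in $[1/2,4/5]$, and we leave its exact value open.

\appendices
\section{Proof of the Upper Bound in Proposition \ref{prop:ex}}
We use two standard entropy inequalities for random variables in an abelian group, those of Ruzsa and of Kaimanovich and Vershik (see \cite{Tao,GGMT}):
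\begin{align}
H(E-F)+H(Z)&\le H(E+Z)+H(F+Z)&&\text{if $Z$ is independent of $(E,F)$},\label{eq:R}\\
H(E+F+Z)+H(Z)&\le H(E+Z)+H(F+Z)&&\text{if $E,F,Z$ are independent}.\label{eq:KV}
\end{align}
The first holds because its right side is at least $H(E-F,F+Z)\ge H(E-F)+H(F+Z|E,F)$. The second is the data processing inequality $I(E;E+F+Z)\le I(E;E+Z)$. We combine them in the manner of the estimates for sums of dilates in \cite[Lemma A.3]{GGMT}.

First consider a code that uses only cost-free symbols, and fix the message pair. The vectors $\bv A_i=\bv X_i+\bv S_i$ are independent. Put $\theta=H(\bv A_1+\bv A_2)$. The vector $[\bv A_1]_1=[\bv S_1]_1$ is uniform on $\{0,1\}^n$, so $H(\bv A_1)\ge n$. Also $H(\bv A_2)\ge H(\bv S_2)-H(\bv X_2)\ge n$.

Given $[\bv A_2]_1$, the sum $\bv A_1+\bv A_2$ determines $[\bv A_1]_1$. Therefore
\[
\theta\ge n+H(\bv A_1+\bv A_2\,|\,[\bv A_1]_1,[\bv A_2]_1)\ge n+H(\bv A_2|[\bv A_2]_1).
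\]
Since $2\bv A_1$ is uniform on the subgroup $\{0,2\}^n$, we have $H(2\bv A_1+\bv A_2)=n+H([\bv A_2]_1)$. Adding these gives
\begin{equation}\label{eq:low}
\theta+H(2\bv A_1+\bv A_2)\ge2n+H(\bv A_2)\ge3n.
\end{equation}
Let $\bv A_1'$ be an independent copy of $\bv A_1$. By \eqref{eq:R} and \eqref{eq:KV} with $Z=\bv A_2$, both $H(\bv A_1'-\bv A_1)$ and $H(\bv A_1+\bv A_1'+\bv A_2)$ are at most $2\theta-n$. Then \eqref{eq:R} with $(E,F,Z)=(\bv A_1+\bv A_2,-\bv A_1,\bv A_1')$ gives
\[
H(2\bv A_1+\bv A_2)\le2(2\theta-n)-n=4\theta-3n.
\]
Together with \eqref{eq:low}, this shows that $\theta\ge6n/5$ for every message pair.

Now take any code as in Definition \ref{def:ach}, with $\epsilon\le1/4$. Let $\bv Y'$ be the output obtained by replacing every costly input symbol with $0$. Then $H(\bv Y'|M_1M_2)\ge6n/5$. On average, $\bv Y'$ and $\bv Y$ differ in at most $2\epsilon n$ positions. By subadditivity and concavity of entropy, $H(\bv Y'-\bv Y)\le n\beta$, where $\beta=h_b(2\epsilon)+2\epsilon\log3$ and $h_b$ is the binary entropy function. Hence $H(\bv Y|M_1M_2)\ge n(6/5-\beta)$. Since $H(\bv Y)\le2n$, Fano's inequality yields
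\[
(1-\epsilon)(R_1+R_2-2\epsilon)\le\tfrac45+\beta+h_b(\epsilon).
\]
Letting $\epsilon\to0$ completes the proof.

\end{document}
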